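\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pl}{\mathsf{P}}
\newcommand{\Ql}{\mathsf{Q}}
\newcommand{\Hl}{\mathsf{H}}

\begin{document}

\title{Sample Complexity of Efficient Private Least Squares Regression\\
via Randomized Trimming}
\author{Claude}
\date{Autonomous unpublished manuscript}
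\maketitle

\begin{abstract}
Suppose that a least squares model must be fitted, under differential
privacy, to $n$ records in $d$ dimensions whose features may be
heavy-tailed and badly conditioned. How many records does a
polynomial-time algorithm need? A nearly linear dependence on $d$ is
known in exponential time, or when the data are well conditioned or
free of influential points. The general-purpose remedy, privately
estimating the covariance, needs $d^{3/2}$ records. We give a
polynomial-time $(\eps,\delta)$-private algorithm whose excess risk for
bounded labels is $d/(\eps n)$ up to logarithmic factors, for every
distribution. This rate is optimal, and the norms of the features and of
the best linear predictor enter only through the logarithms. We also
obtain a constant relative error on every fixed dataset after
discarding $\wt O(d/\eps)$ records, which is again optimal, and a
nearly linear sample complexity for regression with only four moments.
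The algorithm repeatedly halves, at random, the weights of influential
records. One record may set off a long cascade of such steps, but we
show that its effect on the distribution of the whole cascade is
bounded by a telescoping sum.
\end{abstract}

\section{Introduction}

Let $D=((a_1,y_1),\ldots,(a_n,y_n))$ be a dataset with features
$a_j\in\R^d$ and labels $y_j\in\R$, and let
$L(\beta)=\sum_j(y_j-a_j^\top\beta)^2$ be its least squares loss. Each
record belongs to one person, and both its features and its label are
sensitive. An algorithm $\mathcal A$ is $(\eps,\delta)$-differentially
private \citep{DMNS06,DR14}, or \emph{private} for short, if
\[
\Pr[\mathcal A(D)\in E]\le e^\eps\Pr[\mathcal A(D')\in E]+\delta
\]
for all events $E$ and all datasets $D,D'$ that differ in one record. We
study the cost of this requirement when the data are not assumed to be
well behaved.

\begin{definition}[Distribution-free excess risk]\label{def:risk}
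An algorithm receives $n$ independent records from an unknown
distribution $\mu$ with $|y|\le1$ and $\|a\|\le R$, and returns a
predictor $\wh f:\R^d\to\R$. Its distribution-free excess risk is the
supremum over all such $\mu$ of
\[
\E\big[(y-\wh f(a))^2\big]-\min_{\|\beta\|\le R}\Rc(\beta),
\qquad\text{where}\quad\Rc(\beta)=\E_\mu\big[(y-a^\top\beta)^2\big].
\]
The first expectation is over the sample, the algorithm and a fresh
record $(a,y)\sim\mu$.
\end{definition}

We think of $R$ as a crude bound, such as the largest machine number, so
only a polylogarithmic dependence on it is acceptable. The definition
places no condition on the covariance or on the tails of $a$, and the
linear model need not be correct. Without privacy, the optimal excess
risk is of order $d/n$, and it is attained by clipping the least squares
prediction to $[-1,1]$ \citep{FW02,MVZ22}. Some nonlinearity of this kind
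is necessary \citep{Sha15}.

With privacy, a nearly linear dependence on $d$ is easy to obtain in
exponential time, by running the exponential mechanism over a net of
clipped linear predictors. The polynomial-time methods that we know of
have one of three limitations. They pay polynomially for norms or
condition numbers, or they need all leverage scores and residuals to be
small, or they need a number of records superlinear in $d$. The last
case includes the usual way of removing the condition number, which is
to publish a spectral approximation of the covariance. That step
requires about $d^{3/2}$ records even for Gaussians \citep{KMS22}. We therefore
ask: Can a polynomial-time private algorithm perform least squares
regression on arbitrary data with a number of records nearly linear in
$d$? To our knowledge, this was open even for distributions with
bounded fourth moments, where the estimator of \citet{LKO22} has nearly
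linear sample complexity but runs in exponential time.

\subsection{Main Results}

Throughout, $\eps\in(0,1]$, $\delta\in(0,1/2]$ and $R\ge2$. Our
algorithms are private on all inputs, and assumptions on the data are
used only for accuracy. The first result answers the question and gives
the optimal rate in $d$, $n$ and $\eps$, up to logarithmic factors.

\begin{theorem}\label{t:main}
There is a polynomial-time $(\eps,\delta)$-private algorithm that returns
a clipped linear predictor and has distribution-free excess risk
\[
O\Big(\frac{d\log^7(nR/\delta)}{\eps n}\Big).
\]
If $\delta\le\eps/10$ and $R\ge3\sqrt d$, then every
$(\eps,\delta)$-private algorithm has distribution-free excess risk
$\Omega(\min\{1,d/(\eps n)\})$.
\end{theorem}

The second result is for a fixed dataset whose labels have no known
scale, so that a relative error is the appropriate goal. No private
algorithm can fit a record that is alone in its direction, and hence
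some records must be given up. Let $L_k(\beta)$ denote the sum
$L(\beta)$ with its $k$ largest terms removed.

\begin{theorem}\label{t:relative}
For every $\alpha\in(0,1]$ there is a polynomial-time
$(\eps,\delta)$-private algorithm with the following guarantee. On every
dataset with $\|a_j\|,|y_j|\le R$, with probability at least $1-\delta$
it returns $\wh\beta$ such that
\[
L_k(\wh\beta)\le(1+\alpha)\Big(\min_{\|\beta\|\le R}L(\beta)+\frac1R\Big),
\qquad\text{where}\quad
k=O\Big(\frac{d\log^9(nR/\delta)}{\alpha^2\eps}\Big).
\]
If $\delta\le\eps/10$, $R\ge3\sqrt d$ and $n\ge d/\eps$, then
$k=\Omega(d/\eps)$ is necessary, even if the features are public.
\end{theorem}

Under a fourth moment condition, neither clipping nor discarding appears
in the guarantee.

\begin{corollary}\label{c:heavy}
Let $\mu$ satisfy $\E\|a\|^2\le R^2$ and $\E y^2\le R^2$, and let $\Rc$
have a minimizer $\beta^*$ with $\|\beta^*\|\le R$. Suppose that
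$\E(y-a^\top\beta)^4\le\kappa\,\Rc(\beta)^2$ for all $\beta$, where
$\kappa\ge1$. There is an absolute constant $C$ such that, for
$\alpha\in(0,1]$ and
$n\ge C\kappa^2d\log^9(nR/\delta)/(\alpha^4\eps)$, a polynomial-time
$(\eps,\delta)$-private algorithm returns $\wh\beta$ with
$\Rc(\wh\beta)\le(1+\alpha)\Rc(\beta^*)+1/R$ with probability at least
$0.9$.
\end{corollary}

The moment condition holds if $\E Z^4\le(\kappa/8)(\E Z^2)^2$ both for
the noise $Z=y-a^\top\beta^*$ and for every linear form $Z=a^\top v$. The
noise may depend on $a$, and neither its variance nor the covariance of
$a$ has to be known. We do not claim that the dependence on $\alpha$ in
the last two results is optimal.

\subsection{Key Technique: Randomized Trimming}

Adding Gaussian noise, shaped by the inverse Gram matrix, to a least
squares solution hides any record that has a small leverage score and a
small residual. It is natural to downweight the other records and refit
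until none is left. The difficulty is that refitting creates new
influential records. A single record can decide whether a long cascade
of removals takes place, so two neighboring datasets may end with very
different weights.

We do not try to keep the two sets of weights close. We make them
random, and show that their \emph{distributions} are close. In each
round, every record has its weight $w_j$ halved with a probability that
grows steeply with its weighted leverage score and weighted residual.
Let $M$ be the current regularized Gram matrix, and define the
cross-leverage
\[
P_{ij}=\sqrt{w_iw_j}\;a_i^\top M^{-1}a_j .
\]
Apart from events of negligible probability, the presence of record $i$
changes the log-odds of halving record $j$ by at most $|P_{ij}|$ times a
polylogarithmic factor. A martingale argument then bounds the privacy
loss in terms of the sum of $P_{ij}^2$ over the halvings that actually
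occur.

This sum is small because cross-leverage is symmetric. If $i$ has a
noticeable effect on $j$, then halving $j$ noticeably increases
$a_i^\top M^{-1}a_i$. That quantity never decreases, and it can double
only logarithmically many times. As long as the leverage score of $i$
stays below $O(u)$, we obtain
\begin{equation}\label{eq:informal}
\sum_{\text{halvings of all records }j}P_{ij}^2
=O\Big(u\log\frac{nR}{\eps\delta}\Big).
\end{equation}
The right side depends neither on $d$ nor on the length of the cascade.
For constant $\eps$ we can therefore take $1/u$ polylogarithmic. A volume
argument shows that enforcing this leverage bound affects only
$\wt O(d)$ records. Halvings caused by large residuals need no separate
bound, since each one lowers the weighted optimum by enough to pay for
the record.

\subsection{Related Work}

The closest earlier work is by \citet{BHH24}. They give an efficient
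private least squares estimator with no dependence on the condition
number and, for sub-Gaussian data, nearly linear sample complexity. It
builds on the stable covariance estimators of \citet{BHS23}; see also
\citet{KDH23}. We follow their plan of downweighting records with large
leverage or residual and then adding Gaussian noise shaped by a matrix
that is never published. Their filters are deterministic, and their
accuracy guarantee is for datasets whose leverage scores and residuals
are bounded to begin with. Our algorithm is accurate without this
hypothesis. In exchange it depends polylogarithmically on $R$, and it
does not recover their sharper dependence on the accuracy for
sub-Gaussian data.

Objective perturbation, noisy gradient descent and perturbation of
sufficient statistics have errors that are polynomial in norm bounds
\citep{KST12,BST14,Wan18}. For light-tailed features, \citet{VTJ22} and
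\citet{LJKOS23} reach nearly linear sample complexity with a polynomial
dependence on the condition number. \citet{CYZZ26} treat heavy-tailed
errors with the Huber loss. Private preconditioning makes the dependence
on the condition number logarithmic at the price of $d^{3/2}$ records
\citep{KLSU19}, and \citet{ABMT25} obtain robust private estimators for
Gaussian features from about $d^2$ records. \citet{CLRS25} study general
feature distributions in a well-specified model, using a privately
estimated $d\times d$ weighting matrix. \citet{KMMST25} solve consistent
linear systems privately and exactly, discarding a number of equations
polynomial in $d$.

Several ingredients of our proofs have a history. Bounding outlier
removal by a volume argument goes back to \citet{DV04}, and reweighting
rows to cap their leverage appears in \citet{CLMMPS15}. Randomized
filters are standard in robust statistics \citep{DK23}. \citet{GLMRT10}
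analyze a long sequence of randomized greedy choices for private set
cover by a single sum, in place of composition, and
\eqref{eq:informal} serves the same purpose here. To pass from a sample
to the population, we subtract the sampling error at the optimum, as in
the robust uniform convergence of \citet{CD21}, and absorb the remaining
variance with a quadratic offset, as in \citet{LRS15}. The new part is
the trimming process and its privacy analysis.

\section{Preliminaries}\label{s:prelim}

We write $\|\cdot\|$ for the Euclidean norm,
$\|v\|_M^2=v^\top Mv$, and $\preceq$ for the semidefinite order. The
notation $\wt O$ hides powers of $\log(nR/(\eps\delta))$. Polynomial time
means expected time polynomial in $n$, $d$ and $\log(R/(\eps\delta))$,
with exact real arithmetic, elementary functions, and uniform and
Gaussian sampling.

\paragraph{Weighted least squares.}
Given weights $w\in(0,1]^n$ and $\lambda\ge1$, let $x_j=\sqrt{w_j}\,a_j$ and
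\[
G(v)=\sum_jw_j(y_j-a_j^\top v)^2+\lambda\|v\|^2,
\qquad M=\lambda I+\sum_jx_jx_j^\top .
\]
Let $\beta$ be the minimizer of $G$, so that
$G(v)=G(\beta)+\|v-\beta\|_M^2$. The cross-leverages, leverage scores and
weighted residuals are
\[
P_{ij}=x_i^\top M^{-1}x_j,\qquad\tau_j=P_{jj},\qquad
\rho_j=\sqrt{w_j}\,(y_j-a_j^\top\beta).
\]
They satisfy $\tau_j<1$, $P_{ij}^2\le\tau_i\tau_j$ and
$\sum_jP_{ij}^2\le\tau_i$.

\begin{fact}\label{f:loo}
Let primes denote the same quantities after record $i$ is replaced by
$(0,0)$. Then $M'=M-x_ix_i^\top$, and for $j\ne i$,
\[
\beta-\beta'=\frac{\rho_i}{1-\tau_i}M^{-1}x_i,\qquad
\tau_j'=\tau_j+\frac{P_{ij}^2}{1-\tau_i},\qquad
\rho_j'=\rho_j+\frac{P_{ij}\rho_i}{1-\tau_i}.
\]
\end{fact}
Indeed, the normal equations give $M'(\beta-\beta')=\rho_ix_i$, and the
rest is the Sherman--Morrison formula.

\paragraph{Privacy.}
Two distributions $\Pl,\Ql$ are \emph{$(\eps,\delta)$-close} if
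$\Pl(E)\le e^\eps\Ql(E)+\delta$ and $\Ql(E)\le e^\eps\Pl(E)+\delta$ for all
$E$. This holds if $\ln(d\Pl/d\Ql)\le\eps$ with $\Pl$-probability at least
$1-\delta$, and likewise with the roles exchanged. Privacy parameters add
under adaptive composition \citep{DR14}. We use two more standard facts.

\begin{fact}[\citealp{BBG18}]\label{f:amp}
Running an $(\eps,\delta)$-private algorithm on a uniformly random subset
of $m$ of the $n$ records is
$(\ln(1+\frac mn(e^\eps-1)),\frac mn\delta)$-private.
\end{fact}

\begin{fact}[\citealp{MT07}]\label{f:exp}
Suppose that each of $h$ candidates has a score $s(c)$ that changes by at
most $1$ when one record changes. Choosing $c$ with probability
proportional to $e^{-\eps s(c)/2}$ is $(\eps,0)$-private. With
probability at least $1-\delta$, the chosen score is within
$(2/\eps)\ln(h/\delta)$ of the minimum.
\end{fact}

\section{Analysis of Randomized Trimming}\label{s:core}

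This section analyzes Algorithm~\ref{alg}, on which all our upper bounds
rest. Its parameters are
\[
b=\Big\lceil C_0\log_2\frac{nR}{\eps\delta}\Big\rceil,\qquad
u=\frac{\eps^2}{10^7b^6},\qquad N=2^{b^2},
\]
where the absolute constant $C_0$ is large enough that
\begin{equation}\label{eq:b}
b\ge3,\qquad2^b\ge16nR^4/u,\qquad2^b\ge70nb/\delta .
\end{equation}
In round $t$, a record with leverage score $\tau$ and weighted residual
$\rho$ is halved with odds
\begin{equation}\label{eq:odds}
o_t(\tau,\rho)=\frac1N\Big[(\tau/u)^{3b^2}+\one\{t>b\}\,|\rho|^b\Big].
\end{equation}
An event with odds $o$ has probability $o/(1+o)$.

\begin{algorithm}[h]
\caption{Randomized trimming}\label{alg}
\begin{algorithmic}[1]
\State Replace each record with $\|a_j\|>R$ or $|y_j|>R$ by $(0,0)$.
\State Set $w\gets(1,\ldots,1)$ and $\lambda\gets2^b$. Draw $T$ uniformly
from $\{b+1,\ldots,b+N\}$.
\For{$t=1,\ldots,T-1$}
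\State Compute $\tau_j$ and $\rho_j$ for all $j$ from the current $w$ and $\lambda$.
\State Put each $j$ in the set $J_t$ independently with odds $o_t(\tau_j,\rho_j)$.
\State Set $w_j\gets w_j/2$ for all $j\in J_t$, and $\lambda\gets\max\{\lambda/2,1\}$.
\EndFor
\State Compute $\beta$ and $M$ from the current $w$ and $\lambda$, and
return $\wh\beta\sim\mathcal N(\beta,M^{-1})$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:core}
Algorithm~\ref{alg} is $(\eps,\delta)$-private and can be implemented in
polynomial time. If $\|a_j\|,|y_j|\le R$ for all $j$, then with probability
at least $1-\delta$ there is a set $S\subseteq[n]$ such that, for all
$v\in\R^d$,
\begin{equation}\label{eq:core}
\sum_{j\in S}\Big[(y_j-a_j^\top\wh\beta)^2
+\tfrac14\big(a_j^\top(\wh\beta-v)\big)^2\Big]
+\frac{n-|S|}{16}+\|\wh\beta\|^2
\le L(v)+\|v\|^2+K,
\end{equation}
where $K=O(db^7/\eps^2)$.
\end{theorem}

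For the analysis, we let the loop run for all $b+N\le2N$ rounds, and
compute the output from the state at the start of round $T$. Then $T$ is
independent of the sets $J_t$. A subscript $t$ on $G$, $M$ or $\beta$
refers to the start of round $t$. For any choice of the sets $J_t$,
\begin{equation}\label{eq:mono}
\tfrac12M_t\preceq M_{t+1}\preceq M_t-\tfrac12\sum_{j\in J_t}x_jx_j^\top,
\qquad I\preceq M_t\preceq2^{b+1}I .
\end{equation}
The main tool is the precise form of \eqref{eq:informal}. In it, $P_{ij}$
and $\tau_i$ are evaluated in round $t$.

\begin{lemma}\label{l:budget}
For every record $i$ and every sequence of sets $J_1,J_2,\ldots$,
\[
\sum_{t:\ \tau_i\le4u}\ \sum_{j\in J_t}P_{ij}^2\le16ub .
\]
\end{lemma}
\begin{proof}
Assume $a_i\ne0$, and let $\nu_t=a_i^\top M_t^{-1}a_i$. If
$0\preceq B\prec M$, then $(M-B)^{-1}\succeq M^{-1}+M^{-1}BM^{-1}$. With
\eqref{eq:mono}, this gives
\[
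\nu_{t+1}\ge\nu_t(1+z_t),\qquad\text{where}\quad
z_t=\frac1{2\tau_i}\sum_{j\in J_t}P_{ij}^2\in[0,\tfrac12].
\]
Every $\nu_t$ lies between $2^{-b-1}\|a_i\|^2$ and $\|a_i\|^2$. Hence
$\sum_tz_t/2\le\sum_t\ln(1+z_t)\le(b+1)\ln2\le b$. In a round with
$\tau_i\le4u$, the inner sum in the lemma is at most $8uz_t$.
\end{proof}

The next lemma says that a record which follows the rule
\eqref{eq:odds} keeps its own influence small, whatever the others do.

\begin{lemma}\label{l:own}
Consider any process in which, given the past, record $i$ enters $J_t$
with odds $o_t(\tau_i,\rho_i)$, while the other records follow arbitrary
rules that do not depend on $T$. Then:
\begin{enumerate}
\item[(a)] The expected number of halvings of $w_i$ is at most $b+1$.
\item[(b)] With probability at least $1-2^{-b}$, we have $\tau_i\le4u$ in all rounds.
\item[(c)] $\E\big[\frac1N\sum_{t>b}|\rho_i|^b\big]\le2(b+1)$. In particular,
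$|\rho_i|>2$ in round $T$ with probability at most $2(b+1)2^{-b}$.
\end{enumerate}
\end{lemma}

The last lemma compares two adaptive sequences of coins. Only the coins
that come up $1$ are charged, which is what allows us to use
Lemma~\ref{l:budget}.

\begin{lemma}\label{l:coins}
Let $\Pl$ and $\Hl$ be two laws of a finite sequence of bits
$X_1,X_2,\ldots$. Suppose that, given the previous bits, $X_s=1$ has odds
$o_s\in[0,\infty)$ under $\Pl$ and odds $o_se^{-\ell_s}$ under $\Hl$. Let
$q\ge1$, and suppose that $q|\ell_s|\le1/8$ and
$\sum_sX_s\ell_s^2\le V$ always hold. Then
\[
\Pl\Big[\ln\frac{d\Pl}{d\Hl}>\frac bq+4qV\Big]\le e^{-b},
\]
and the same is true with $\Pl$ and $\Hl$ exchanged.
\end{lemma}

Lemmas~\ref{l:own} and~\ref{l:coins} are proved in Appendix~\ref{a:core}.

\subsection{Proof of Theorem~\ref{t:core}}

\paragraph{Running time.}
The number of rounds is superpolynomial, but after round $b$ a round with
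$J_t=\emptyset$ changes neither the state nor the odds. The number of
consecutive such rounds is geometric, so we draw it in one step. We then
draw $J_t$ conditioned on being nonempty, by drawing its smallest element
first and the later elements independently. By Lemma~\ref{l:own}(a), the
expected number of nonempty rounds is at most $n(b+1)$. Each of them
requires one weighted least squares computation.

\paragraph{Privacy.}
The first line of the algorithm acts on each record separately, so we may
assume that all records obey the bound $R$. Fix $D$ and $i$, and let $D^0$
be $D$ with record $i$ replaced by $(0,0)$. We show that the outputs on
$D$ and $D^0$ are $(\eps/2,23nb2^{-b})$-close. Two datasets that differ
only in record $i$ have the same $D^0$. Their outputs are therefore
$(\eps,70nb2^{-b})$-close, which suffices by \eqref{eq:b}.

We define three laws on the transcript $(J_1,\ldots,J_{b+N},T,\wh\beta)$.
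The sets before round $t$ determine the weights in round $t$. From these
weights we compute the unprimed quantities on $D$, and the primed
quantities on $D^0$ as in Fact~\ref{f:loo}. Under all three laws, $T$ is
uniform and independent of the sets, the coins within a round are
conditionally independent, and record $i$ is halved with odds
$o_t(\tau_i,\rho_i)$. Thus Lemma~\ref{l:own} applies to each of them.
\begin{itemize}
\item Under $\Pl$, each $j\ne i$ uses the odds $o_t(\tau_j,\rho_j)$, and
$\wh\beta\sim\mathcal N(\beta_T,M_T^{-1})$. This is the algorithm on $D$.
\item Under $\Ql$, each $j\ne i$ uses the odds $o_t(\tau_j',\rho_j')$, and
$\wh\beta\sim\mathcal N(\beta_T',(M_T')^{-1})$. The primed quantities do not
depend on $w_i$, so $\wh\beta$ is distributed as the output on $D^0$.
\item Under the hybrid $\Hl$, each $j\ne i$ uses the odds
$o_t(\wt\tau_j,\wt\rho_j)$, where
\[
\wt\tau_j=\begin{cases}\tau_j'&\text{if }\tau_i\le4u\text{ and }\tau_j>u/4,\\
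\tau_j&\text{otherwise,}\end{cases}\qquad
\wt\rho_j=\begin{cases}\rho_j'&\text{if }\tau_i\le4u\text{ and }|\rho_j|>|\rho_i|/4,\\
\rho_j&\text{otherwise.}\end{cases}
\]
The output is drawn as in $\Ql$ if $\tau_i\le4u$ and $|\rho_i|\le2$ in
round $T$, and as in $\Pl$ otherwise.
\end{itemize}
In a round with $\tau_i\le4u$, Fact~\ref{f:loo} gives
\begin{equation}\label{eq:diff}
0\le\tau_j'-\tau_j\le2P_{ij}^2,\qquad
|\rho_j'-\rho_j|\le2|P_{ij}||\rho_i|,\qquad
P_{ij}^2\le4u\tau_j\le4u .
\end{equation}

\medskip\noindent\emph{Step 1: $\Hl$ and $\Ql$ are close in total variation.}
Consider a round with $\tau_i\le4u$. If $\wt\tau_j\ne\tau_j'$, then
$\tau_j\le u/4$, and by \eqref{eq:diff} both $\wt\tau_j$ and $\tau_j'$ are
at most $u/2$. If $\wt\rho_j\ne\rho_j'$, then $|\rho_j|\le|\rho_i|/4$, and
both $|\wt\rho_j|$ and $|\rho_j'|$ are at most $|\rho_i|/2$. The map
$o\mapsto o/(1+o)$ is $1$-Lipschitz, so the two probabilities of halving
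$j$ differ by at most
\[
\frac1N\Big[2^{-3b^2}+\one\{t>b\}\,2^{-b}|\rho_i|^b\Big].
\]
Couple the two processes coin by coin until they first disagree. Sum the
last display over $j$ and $t$, take its expectation under $\Hl$, and add
the probabilities that $\tau_i>4u$ in some round or $|\rho_i|>2$ in round
$T$. By Lemma~\ref{l:own},
\begin{equation}\label{eq:tv}
d_{\mathrm{TV}}(\Hl,\Ql)\le
n\big(2^{1-3b^2}+2(b+1)2^{-b}\big)+2^{-b}+2(b+1)2^{-b}\le10nb2^{-b}.
\end{equation}

\medskip\noindent\emph{Step 2: the halvings under $\Pl$ and $\Hl$.}
Let $\ell_{tj}$ be the logarithm of the ratio of the two odds for record
$j$ in round $t$, with $\ell_{tj}=0$ when the odds are equal. It vanishes
if $j=i$ or $\tau_i>4u$. In the remaining case, \eqref{eq:diff} gives
\begin{align*}
\tau_j>u/4&\quad\Longrightarrow\quad
0\le\ln\frac{\tau_j'}{\tau_j}\le\frac{2P_{ij}^2}{\tau_j}
\le2|P_{ij}|\sqrt{4u/\tau_j}\le8|P_{ij}|,\\
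|\rho_j|>|\rho_i|/4&\quad\Longrightarrow\quad
\Big|\frac{\rho_j'}{\rho_j}-1\Big|\le8|P_{ij}|\le\frac12,
\quad\text{and so}\quad\Big|\ln\frac{\rho_j'}{\rho_j}\Big|\le16|P_{ij}|.
\end{align*}
Each of the two terms in \eqref{eq:odds} thus changes by a factor within
$\exp(\pm24b^2|P_{ij}|)$, and so does their sum. By \eqref{eq:diff} and
Lemma~\ref{l:budget}, every transcript satisfies
\[
|\ell_{tj}|\le48b^2\sqrt u,\qquad
\sum_t\sum_{j\in J_t}\ell_{tj}^2\le V:=9216\,ub^5 .
\]
Take $q=8b/\eps$. Our choice of $u$ gives $q|\ell_{tj}|\le1/8$ and
$4qV\le\eps/8$. By Lemma~\ref{l:coins}, the log-likelihood ratio of
$(J_1,\ldots,J_{b+N})$ exceeds $\eps/4$ with probability at most $e^{-b}$,
in either direction.

\medskip\noindent\emph{Step 3: the output under $\Pl$ and $\Hl$.}
Condition on the sets and on $T$. The two laws of $\wh\beta$ agree unless
$\tau_i\le4u$ and $|\rho_i|\le2$ in round $T$, so assume this. Apply the
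map $\wh\beta\mapsto M_T^{1/2}(\wh\beta-\beta_T)$. By Fact~\ref{f:loo}, the
two Gaussians then differ only in the coordinate along $M_T^{-1/2}x_i$.
There they are $\mathcal N(0,1)$ and $\mathcal N(\zeta,1/(1-\tau_i))$, with
$|\zeta|=\sqrt{\tau_i}\,|\rho_i|/(1-\tau_i)\le8\sqrt u$. At a point $z$,
their log-density ratio has absolute value
\[
\tfrac12\big|(1-\tau_i)(z-\zeta)^2-z^2-\ln(1-\tau_i)\big|
\le\tfrac12\tau_iz^2+|\zeta z|+\tfrac12\zeta^2+\tau_i .
\]
Under either law, $|z|\le3\sqrt b$ with probability at least $1-2e^{-b}$.
The right side is then at most $54ub+24\sqrt{ub}\le\eps/4$.

Steps 2 and 3 show that $\Pl$ and $\Hl$ are $(\eps/2,3\cdot2^{-b})$-close.
With \eqref{eq:tv}, $\Pl$ and $\Ql$ are $(\eps/2,23nb2^{-b})$-close, and so
are their marginals on $\wh\beta$.

\paragraph{Accuracy.}
Call a halving of record $j$ in round $t$ a \emph{leverage halving} if
$\tau_j\ge u/2$, and a \emph{residual halving} if $t>b$ and
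$|\rho_j|\ge1/2$. A halving of neither kind has odds at most $2^{1-b}/N$,
so with probability at least $1-4n2^{-b}$ none occurs. The variable
$Z=\|\wh\beta-\beta_T\|_{M_T}^2$ is chi-squared with $d$ degrees of
freedom, so $Z\le2d+3b$ with probability at least $1-e^{-b}$. By
\eqref{eq:b}, both events hold with probability at least $1-\delta$, and we
assume them from now on.

By \eqref{eq:mono} and the concavity of $\ln\det$,
\[
\ln\det M_{t+1}\le\ln\det M_t-\tfrac12\sum_{j\in J_t}\tau_j,
\qquad0\le\ln\det M_t\le db .
\]
Hence there are at most $4db/u$ leverage halvings. Let $h$ be the number
of residual halvings before round $T$, and let $S$ be the set of records
that still have weight $1$ in round $T$. Then $n-|S|\le h+4db/u$.

Fix $v$ and put $U=L(v)+\|v\|^2$. For $t>b$ we have $\lambda=1$, and so
$G_t(\beta_t)\le G_t(v)\le U$. Moreover,
\[
G_{t+1}(\beta_{t+1})\le G_{t+1}(\beta_t)\le
G_t(\beta_t)-\tfrac12\sum_{j\in J_t}\rho_j^2 .
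\]
This gives two bounds:
\[
G_T(\beta_T)+\frac h8\le U,\qquad
G_T(\beta_T)+\|v-\beta_T\|_{M_T}^2=G_T(v)\le U .
\]
We average them, and use $G_T(\wh\beta)=G_T(\beta_T)+Z$ together with
$\|\wh\beta-v\|_{M_T}^2\le2\|v-\beta_T\|_{M_T}^2+2Z$. The result is
\[
G_T(\wh\beta)+\tfrac14\|\wh\beta-v\|_{M_T}^2+\frac h{16}\le U+\tfrac32Z .
\]
Dropping the nonnegative terms of the records outside $S$ yields
\eqref{eq:core} with $K=\frac32(2d+3b)+db/(4u)$. \qed

\section{Near-optimal Analysis for General Data}\label{s:general}

We now derive the upper bounds of the introduction from one statement
about the truncated risk
\[
\Rc_\theta(\beta)=\E_\mu\big[\min\{(y-a^\top\beta)^2,\theta^2\}\big].
\]

\begin{theorem}\label{t:trunc}
Let $\theta\in[1/R,R]$. There is a polynomial-time $(\eps,\delta)$-private
algorithm with the following guarantee. Let $\mu$ be supported on
$\|a\|,|y|\le R$. Suppose that the input consists of $n$ independent
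records from $\mu$, or that it is a fixed dataset and $\mu$ is uniform on
its $n$ records. Then the output satisfies
\[
\E\,\Rc_\theta(\wh\beta)\le\min_{\|\beta\|\le R}\Rc(\beta)
+O\Big(\frac{\theta^2d\log^7(nR/\delta)}{\eps n}\Big).
\]
\end{theorem}

If $|y|\le1$ and $\wh f(a)$ is $a^\top\wh\beta$ clipped to $[-1,1]$, then
$(y-\wh f(a))^2\le\min\{(y-a^\top\wh\beta)^2,4\}$. So the upper bound in
Theorem~\ref{t:main} is the case $\theta=2$. For Theorem~\ref{t:relative},
we try a geometric sequence of values of $\theta$ and select one output
privately. That argument and the proof of Corollary~\ref{c:heavy} are in
Appendix~\ref{a:general}.

To improve the $1/\eps^2$ of Theorem~\ref{t:core} to $1/\eps$, we run
Algorithm~\ref{alg} with constant privacy on $m\approx\eps n$ random
records. Ordinary uniform convergence would then lose $\sqrt{d/m}$. The
second term in the sum in \eqref{eq:core} lets us avoid this loss. Let
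$\beta^*$ attain the minimum in Theorem~\ref{t:trunc}, let $\E_m$ denote
the average over the $m$ records, and define
\[
\Phi_\beta(a,y)=\min\{(y-a^\top\beta)^2,\theta^2\}
+\tfrac14\min\{(a^\top(\beta-\beta^*))^2,\theta^2\}.
\]

\begin{lemma}\label{l:offset}
In either setting of Theorem~\ref{t:trunc}, choose a uniformly random
subset of $m$ records, and let $R_1\ge1$. With probability at least
$1-1/n$, all $\beta$ with $\|\beta\|\le R_1$ satisfy
\[
\Rc_\theta(\beta)-\Rc_\theta(\beta^*)\le\E_m[\Phi_\beta-\Phi_{\beta^*}]
+O\big(\theta^2d\log(nRR_1)/m\big).
\]
\end{lemma}
This lemma is also proved in Appendix~\ref{a:general}.

\subsection{Proof of Theorem~\ref{t:trunc}}

Let $m=\lfloor\eps n/2\rfloor$. If $m<d$, we return $0$, and the claim
follows from $\Rc_\theta\le\theta^2$. Otherwise, choose a uniformly random
subset of $m$ records, and rescale each $(a,y)$ to $(Ra/\theta,y/(5\theta))$.
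Run Algorithm~\ref{alg} on them with the bound $R^3$ and the privacy
parameters $(1,\min\{\delta,1/n\})$. Let $\wh\beta$ be $5R$ times its
output. By Fact~\ref{f:amp}, this is $(\eps,\delta)$-private. In this call,
$K=O(d\log^7(nR/\delta))$.

Suppose that \eqref{eq:core} holds, and multiply it by $25\theta^2$ to
return to the original scale. The regularizer becomes
$\theta^2\|\cdot\|^2/R^2$. Each record outside $S$ is charged
$25\theta^2/16$, which exceeds the maximum $5\theta^2/4$ of
$\Phi_{\wh\beta}$. The comparators $\beta^*$ and $0$ give, respectively,
\[
\E_m\Phi_{\wh\beta}\le\E_m(y-a^\top\beta^*)^2+\frac{\theta^2(1+25K)}m,
\qquad\|\wh\beta\|^2\le R_1^2:=mR^6+25R^2K .
\]
Since $d\le m$, we have $\log R_1=O(\log(nR/\delta))$. By
Lemma~\ref{l:offset}, with probability at least $1-2/n$,
\[
\Rc_\theta(\wh\beta)\le\Rc_\theta(\beta^*)
+\E_m\big[(y-a^\top\beta^*)^2-\Phi_{\beta^*}\big]
+O\big(\theta^2d\log^7(nR/\delta)/m\big).
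\]
The middle term need not concentrate. However, it is nonnegative and its
expectation is $\Rc(\beta^*)-\Rc_\theta(\beta^*)$. The failure event
contributes at most $2\theta^2/n$ to $\E\,\Rc_\theta(\wh\beta)$. Taking
expectations proves the theorem. \qed

\section{Lower Bounds for Private Regression}\label{s:lower}

The lower bounds in Theorems~\ref{t:main} and~\ref{t:relative} follow from
a standard group privacy argument, which we include for completeness. They
hold regardless of running time.

\begin{theorem}\label{t:lower}
Let $\delta\le\eps/10$ and $R\ge3\sqrt d$, and let $\mathcal A$ be
$(\eps,\delta)$-private.
\begin{enumerate}
\item[(a)] The distribution-free excess risk of $\mathcal A$ is at least
$\frac3{32}\min\{1,d/(4\eps n)\}$.
\item[(b)] If $n\ge d/\eps$ and $\mathcal A$ meets the guarantee of
Theorem~\ref{t:relative} with some $k$, then $k\ge d/(80\eps)$. This holds
even if $\mathcal A$ is private only with respect to changes of one label.
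\end{enumerate}
\end{theorem}

\begin{claim}\label{cl:group}
If $D^+$ and $D^-$ have the same features and differ in at most $1/\eps$
labels, then for every event $E$ we have
$\Pr[\mathcal A(D^+)\in E]+\Pr[\mathcal A(D^-)\notin E]\ge1/4$.
\end{claim}
\begin{proof}
Call the two probabilities $p_+$ and $p_-$. Applying the privacy inequality
at most $1/\eps$ times gives
$1-p_-\le ep_++(e-1)\delta/\eps\le ep_++0.2$. Hence $e(p_++p_-)\ge0.8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Draw $\sigma\in\{\pm1\}^d$ uniformly. In both parts every feature vector is
$0$ or a standard basis vector $e_l$, and $y=a^\top\sigma$. The optimal
loss is therefore zero.

For (a), let $a=e_l$ with probability $p=\min\{1/d,1/(4\eps n)\}$ for each
$l$, and let $a=0$ otherwise. By Markov's inequality, $e_l$ occurs at most
$1/\eps$ times with probability at least $3/4$. Condition on such features
and on the other coordinates of $\sigma$. Claim~\ref{cl:group}, with
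$E=\{\wh f(e_l)\le0\}$, shows that $\sigma_l\wh f(e_l)\le0$ with
probability at least $1/8$. This event adds at least $p$ to the risk.
Summing over $l$, the risk averaged over $\sigma$ is at least $3dp/32$.

For (b), take $g=\lfloor1/\eps\rfloor$ copies of each $e_l$, and pad the
dataset with zero records. By Claim~\ref{cl:group}, the expected number of
coordinates with $\sigma_l\wh\beta_l\le0$ is at least $d/8$. With
probability at least $0.9$ we have $L_k(\wh\beta)\le2/R<1$, and then there
are at most $k/g$ such coordinates. So $d/8\le k/g+d/10$, which gives
$k\ge gd/40\ge d/(80\eps)$.
\end{proof}

\section{Conclusions and Future Directions}

We showed that the optimal distribution-free rate for private least squares
regression, $d/(\eps n)$, is attainable in polynomial time up to
logarithmic factors. The algorithm needs no estimate of the covariance and
no assumption that influential records are absent. It also gives a nearly
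linear dependence on $d$ for relative error on fixed datasets and for
heavy-tailed distributions.

Several questions remain. Our constants and logarithmic factors are far too
large for practical use, and it would be interesting to know how slowly an
efficient algorithm's error can grow with $R$. We have not determined the
best dependence on $\alpha$ in Theorem~\ref{t:relative} and
Corollary~\ref{c:heavy}. Finally, Lemma~\ref{l:budget} relies on the
Hessian decreasing whenever the weights do. This can fail for the Huber and
logistic losses, whose Hessians move with the solution, and we do not know
whether a similar bound holds for them.

\appendix

\section{Additional Proofs from Section~\ref{s:core}}\label{a:core}

\subsection{Proof of Lemma~\ref{l:own}}

In every state, $\sum_j\rho_j^2+\|\beta\|^2\le G(\beta)\le G(0)\le nR^2$.
Hence $|y_i-a_i^\top\beta|\le2R^2\sqrt n$, and
\begin{equation}\label{eq:crude}
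\tau_i\le w_iR^2/\lambda,\qquad\rho_i^2\le4w_inR^4,\qquad
|\rho_i|^b\le(R\sqrt n)^b\le N .
\end{equation}

(a) After $b$ halvings we have $w_i\le2^{-b}$. By \eqref{eq:b} and
\eqref{eq:crude}, $\tau_i\le u/2$ and $|\rho_i|\le1/2$ from then on. The
odds in each later round are at most $2^{1-b}/N$, so the expected number of
further halvings is at most $2^{2-b}\le1$.

(b) In a round with $\tau_i\ge2u$, the odds of halving $i$ are at least
$2^{3b^2}/N=N^2$. Except with probability $2N/N^2\le2^{-b}$, record $i$ is
therefore halved in every such round. Assume this event. Initially
$\tau_i\le R^2/2^b\le u$. By \eqref{eq:mono}, $a_i^\top M^{-1}a_i$ at most
doubles in one round. If $\tau_i<2u$, then its next value is below $4u$. If
$\tau_i\ge2u$, then $w_i$ is halved and $\tau_i$ does not increase. By
induction, $\tau_i\le4u$ throughout.

(c) In a round $t>b$, the odds are at least $z=|\rho_i|^b/N$, and $z\le1$
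by \eqref{eq:crude}. The conditional probability of a halving is thus at
least $z/2$. Summing over $t$ and applying (a) gives the first claim. Since
$T$ is independent of the process and uniform over these $N$ rounds, the
value of $|\rho_i|^b$ in round $T$ has expectation at most $2(b+1)$.
Markov's inequality gives the second claim. \qed

\subsection{Proof of Lemma~\ref{l:coins}}

Condition on the bits before $s$, and drop the index $s$. Put $p=o/(1+o)$
and $x=q\ell$. The log-likelihood ratio of the current bit is
\[
\Lambda=\ell X+\ln\frac{1+oe^{-\ell}}{1+o}
=\ell X+\ln\big(1+p(e^{-\ell}-1)\big).
\]
Therefore,
\begin{align*}
\E_\Pl\,e^{q\Lambda-4q^2X\ell^2}
&=\big(1+p(e^{-\ell}-1)\big)^q\big(1+p(e^{x-4x^2}-1)\big)\\
&\le\exp\Big(p\big[q(e^{-\ell}-1)+e^{x-4x^2}-1\big]\Big).
\end{align*}
We use $e^z\le1+z+z^2$ for $|z|\le1$. Since $q\ge1$ and
$|x-4x^2|\le\frac32|x|$, the expression in square brackets is at most
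\[
(-x+x^2)+(x-4x^2+\tfrac94x^2)\le0 .
\]
Taking conditional expectations one bit at a time gives
$\E_\Pl\exp(q\sum_s\Lambda_s-4q^2\sum_sX_s\ell_s^2)\le1$. Hence
$\E_\Pl\exp(q\sum_s\Lambda_s)\le e^{4q^2V}$, and Markov's inequality proves
the claim. Exchanging the two laws only replaces $\ell_s$ by $-\ell_s$. \qed

\section{Additional Proofs from Section~\ref{s:general}}\label{a:general}

\subsection{Proof of Lemma~\ref{l:offset}}

Fix $\beta$, and let $W=\Phi_\beta-\Phi_{\beta^*}$ and
$\psi=\min\{|a^\top(\beta-\beta^*)|,\theta\}$. The function
$r\mapsto\min\{r^2,\theta^2\}$ is $2\theta$-Lipschitz and takes values in
$[0,\theta^2]$. It follows that $|W|\le3\theta\psi\le3\theta^2$. Also,
\[
\E_\mu W=\Rc_\theta(\beta)-\Rc_\theta(\beta^*)+\tfrac14\E_\mu\psi^2 .
\]
The $m$ records are either independent or drawn without replacement.
Bernstein's inequality holds in both cases, because the moment generating
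function of a sum drawn without replacement is at most that of the sum
drawn with replacement \citep[Theorem~4]{Hoe63}. So, with probability at
least $1-e^{-z}$,
\[
\E_\mu W-\E_mW\le\sqrt{\frac{18\theta^2z\,\E_\mu\psi^2}m}
+O\Big(\frac{\theta^2z}m\Big)
\le\tfrac14\E_\mu\psi^2+O\Big(\frac{\theta^2z}m\Big).
\]
The terms $\frac14\E_\mu\psi^2$ in the two displays cancel. Now take a union
bound over a $\theta/(Rm)$-net of the ball of radius $R_1$. The net has at
most $(1+2R_1R^2m)^d$ points, so $z=O(d\log(nRR_1))$ suffices. Both
$\Phi_\beta$ and $\Rc_\theta(\beta)$ are $3\theta R$-Lipschitz in $\beta$.
Passing from the net to the ball therefore costs at most $6\theta^2/m$. \qed

\subsection{Proof of the Upper Bound in Theorem~\ref{t:relative}}

Write $\ell=\log(nR/\delta)$ and
$Q=\min_{\|\beta\|\le R}L(\beta)+1/R\in[1/R,2nR^2]$. The theorem is trivial
when $k\ge n$, so assume $\alpha,\eps\ge1/n$. We prove the ratio
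$1+2\alpha$, which suffices after halving $\alpha$.

\paragraph{Candidates.}
Let $\theta^2$ range over the $g=O(\ell)$ powers of two in
$[\alpha/(2nR),2nR^2]$. For each of them, run the algorithm of
Theorem~\ref{t:trunc} independently
$h=\lceil(3/\alpha)\ln(2/\delta)\rceil$ times, with the bound $2nR$ in
place of $R$ and with privacy parameters $(\eps/(2gh),\delta/(gh))$. The
list of all $gh$ outputs is $(\eps/2,\delta)$-private. Each output $\beta$
satisfies
\[
\E\sum_j\min\{(y_j-a_j^\top\beta)^2,\theta^2\}\le Q+\theta^2K_1,
\qquad K_1=O\Big(\frac{d\ell^9}{\alpha\eps}\Big).
\]
We may assume $1\le K_1\le n$. Then one of the chosen values of $\theta^2$
lies in $[\alpha Q/(2K_1),\alpha Q/K_1]$. For this value, Markov's
inequality shows that the sum above is at most $(1+2\alpha)Q$ with
probability at least $\alpha/3$. With probability at least $1-\delta/2$,
this happens for some candidate $\beta$. That candidate has at most
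$3Q/\theta^2\le k_0:=\lceil6K_1/\alpha\rceil$ residuals exceeding $\theta$
in absolute value, and so $L_{k_0}(\beta)\le(1+2\alpha)Q$.

\paragraph{Selection.}
Set $L_j=\infty$ for $j<0$ and $L_j=0$ for $j\ge n$. If $L'$ is the loss on
a neighboring dataset, then $L'_{j+1}\le L_j$ and $L_{j+1}\le L'_j$ for
every integer $j$. Let $k_1=\lceil(4/\eps)\ln(2gh/\delta)\rceil$ and
$\bar k=k_0+k_1$. Give the candidate $\beta_c$ the score
\[
s(c)=\min\big\{j\ge0:\ L_{\bar k+j}(\beta_c)\le
\min\nolimits_{c'}L_{\bar k-j}(\beta_{c'})\big\}.
\]
If $j$ satisfies this condition on one dataset, then $j+1$ satisfies it on
any neighbor, so the score changes by at most $1$. A candidate that
minimizes $L_{\bar k}$ has score $0$. We apply Fact~\ref{f:exp} with
parameter $\eps/2$, which makes the whole algorithm
$(\eps,\delta)$-private. With probability at least $1-\delta/2$, the
selected candidate $\wh\beta$ has score at most $k_1$. On both events,
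\[
L_{k_0+2k_1}(\wh\beta)\le\min_cL_{k_0}(\beta_c)\le(1+2\alpha)Q,
\]
and $k_0+2k_1=O(d\ell^9/(\alpha^2\eps))$. \qed

\subsection{Proof of Corollary~\ref{c:heavy}}

We may assume $\delta\le0.01$. Put $\eta=\alpha/10$, and run the algorithm
of Theorem~\ref{t:relative} with accuracy $\eta$ and the bound
$R\sqrt{200n}$. Each of the following three events has probability at least
$0.99$.
\begin{enumerate}
\item All records obey this bound, by Markov's inequality.
\item $L(\beta^*)/n\le(1+\eta)\Rc(\beta^*)$, by Chebyshev's inequality.
\item For all $\beta$ and $z\ge0$, the empirical and true probabilities of
the set $\{(y-a^\top\beta)^2>z\}$ differ by $O(\sqrt{d/n})$. These sets are
unions of two halfspaces in $\R^{d+1}$, so they form a class of VC
dimension $O(d)$. For such a class the expected uniform deviation is
$O(\sqrt{d/n})$ \citep[Chapter~8]{Ver18}.
\end{enumerate}
If $C$ is large enough, then $k/n$ plus the deviation in the third event is
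at most $\gamma:=\eta^2/\kappa$. Fix $\beta$ with $\Rc(\beta)>0$, and let
$r=y-a^\top\beta$ and $r_j=y_j-a_j^\top\beta$. For every $Z>0$,
\begin{align*}
\frac{L_k(\beta)}n
&=\int_0^\infty\frac{\big(|\{j:r_j^2>z\}|-k\big)_+}{n}\,dz
\ge\int_0^Z\big(\Pr[r^2>z]-\gamma\big)\,dz\\
&=\E\min\{r^2,Z\}-\gamma Z
\ge\Rc(\beta)-\frac{\kappa\Rc(\beta)^2}{4Z}-\gamma Z .
\end{align*}
The last step uses $(r^2-Z)_+\le r^4/(4Z)$. Choosing
$Z=\kappa\Rc(\beta)/(2\eta)$ gives $L_k(\beta)/n\ge(1-\eta)\Rc(\beta)$, and
this holds for all $\beta$ at once. By Theorem~\ref{t:relative}, with
probability at least $0.9$,
\[
\Rc(\wh\beta)\le\frac{1+\eta}{1-\eta}
\Big((1+\eta)\Rc(\beta^*)+\frac1{nR\sqrt{200n}}\Big)
\le(1+\alpha)\Rc(\beta^*)+\frac1R .
\]
This proves the corollary. \qed

\end{document}
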